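# WHAT DOES AN ALWAYS-CORRECT DERIVATIVE COST FOR NEURAL NETWORKS?

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic differentiation (AD) returns a Clarke subderivative at constant overhead for networks with suitable bias parameters, but it can fail with maxpools or without biases. The known deterministic remedy is the vector forward mode, which carries one tangent for each of the $W$ parameters. We prove that this remedy is optimal, up to subpolynomial factors, for a simple family of networks. For a dense layer of width $n$ followed by a maxpool, on a minibatch of size $B$, one Clarke subderivative costs at least a constant times the border rank of multiplying $n\times n$ by $n\times BW$ matrices. This product is the whole Jacobian of the layer. The bound holds against algorithms with arbitrary analytic primitives, branching and coin flips, even if they must be correct only when the network is linear in its parameters. If the matrix multiplication exponent $\omega$ exceeds two, always-correct differentiation of ReLU programs therefore has overhead at least $W^{\omega/3-o(1)}$. An overhead of $O(W^{1-\varepsilon})$ would imply that some polynomially long rectangular matrix products take almost linear time. The proof rests on a parity argument over ordered fields.

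## 1 Introduction

The gradient of a smooth program costs only a constant multiple of its evaluation (Baur and Strassen, 1983). Whether this extends to programs with ReLUs and maxpools is a long-standing question. Lee et al. (2023) state it as the search for a deterministic algorithm that returns an element of the Clarke subdifferential (Clarke, 1990) with dimension-free overhead.

Three kinds of positive results are known. First, AD itself suffices for some architectures. Extending Lee et al. (2023), Park et al. (2024) proved that AD with suitable proxy derivatives is always correct for networks with shared bias parameters and no maxpools. They gave counterexamples when either condition is dropped, and a test that certifies correctness in many remaining cases. Second, a random real direction yields a Clarke subderivative almost surely at constant overhead (Kakade and Lee, 2018). Third, lexicographic differentiation (Nesterov, 2005) in the vector forward mode is deterministic and general, but its overhead is proportional to the number $W$ of parameters (Khan and Barton, 2015). Bolte et al. (2023) record the reduction of this factor as an open question.

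Existing lower bounds concern larger tasks. Bolte et al. (2023) showed that $W$ directional derivatives can require overhead $W^{\omega-2-o(1)}$, and that finding two distinct Clarke subderivatives is NP-hard. Chen (2026) showed that deterministically verifying a real matrix product is as hard as computing it. These results do not cover finding one subderivative, where an algorithm may choose any of many valid answers.

**Table 1:** Overhead of computing one Clarke subderivative.

| Reference | Networks | Algorithms | Overhead |
|---|---|---|---|
| Park et al. (2024) | shared biases, no maxpools | AD | $O(1)$ |
| Kakade and Lee (2018) | ReLU programs | random real direction | $O(1)$ |
| Khan and Barton (2015) | ReLU programs | deterministic | $O(W)$ |
| Ours (Corollary 3a)* | ReLU programs | analytic, with coins | $\ge W^{\omega/3-o(1)}$ |
| Ours (Corollary 3b)† | ReLU programs | analytic, with coins | $\ge W^{1-\varepsilon}$ |

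\*If $\omega>2$. †If $\omega(k)>k+1$ for all $k$; see Section 2.1.

**Contributions.** We study networks that lie just outside the class covered by Park et al. (2024).

- Theorems 1 and 2 show, without any hypothesis, that one Clarke subderivative of these networks has the same cost exponent as the full Jacobian of their dense layer. The competing algorithms may use $\exp$, $\log$, roots, or any other analytic function of two arguments at unit cost.
- Corollary 3 gives the overheads in Table 1. A recent preprint states that $\omega=9/4$ (OpenAI, 2026, as quoted by Chen, 2026). With that value, the worst-case overhead lies between $W^{3/4-o(1)}$ and $O(W)$. Our proofs do not use that preprint.
- Corollary 4 gives the same bound for certifying that AD is correct. Theorem 5 gives an unconditional count of passes for algorithms that treat smooth layers as black boxes.

**Organization.** Section 2 defines the networks and algorithms. Section 3 states the results, and Section 4 concludes. All proofs are in Appendices B–D.

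## 2 Problem setup and notations

### 2.1 Notations

We write $[m]=\{1,\dots,m\}$ and $Df$ for the derivative of $f$. For locally Lipschitz $f$, the Clarke subdifferential $\partial^{\mathsf C}f(w)$ is the convex hull of all limits of gradients at points tending to $w$. If $f$ is linear, its only element is $\nabla f$. For a matrix $N$ with rows $N_1,\dots,N_m$, the matrix $t\circ N$ has rows $t_iN_i$.

The rank of a bilinear map is the least number of products of two linear forms whose span contains all its coordinates. Its border rank is the least $r$ such that, over an algebraically closed field, it lies in the Zariski closure of the maps of rank at most $r$. For the product of an $n\times n$ and an $n\times p$ matrix, let $\underline R(n,p)$ be the border rank in characteristic zero, and let $\mathrm{Mult}(n,p)$ be the least number of arithmetic operations. Define $\omega(k)$ by $\mathrm{Mult}(n,\lceil n^k\rceil)=n^{\omega(k)+o(1)}$, and put $\omega=\omega(1)$.

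### 2.2 Neural networks

Fix a width $n$, a minibatch size $B$ and a number of parameters $W$, and put $m=nB$. We read an array $Z\in\mathbb R^{n\times B\times W}$ as an $n\times BW$ matrix in products $AZ$, and as an $m\times W$ matrix otherwise. For $w\in\mathbb R^W$, let $Z[w]\in\mathbb R^{n\times B}$ be its contraction with $w$.

The input is $X=(\theta,C,C')$, where $\theta=(A,Z,A',Z')$. Here $A,A'$ are $n\times n$ matrices and $Z,Z',C,C'$ are such arrays. Define

$$y(w)=C[w]-A\,Z[w],\qquad y'(w)=C'[w]-A'Z'[w],$$

$$\Psi(w;X)=\sum_{i\in[m]}h\big(y_i(w),y'_i(w)\big),\qquad h(a,b)=\max\{a,b,0\}-\max\{-a,-b,0\}. \tag{1}$$

Thus a trainable linear layer is followed by a frozen dense layer with a skip connection, and then by a maxpool with windows of size three. As in Park et al. (2024), we differentiate with respect to $w$ with $X$ fixed.

Adding a common bias to all six arguments of the maxima does not change $h$. So $\Psi$ can be written as a network with shared bias parameters and one maxpool, the setting of Lemma 7 of Park et al. (2024). Since $\max\{a,b,0\}=\mathrm{ReLU}(a+\mathrm{ReLU}(b-a))$, it is also a bias-free network with two ReLU layers, the setting of their Lemma 2.

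The Jacobians of $y$ and $y'$ are $M=C-AZ$ and $M'=C'-A'Z'$. For $|s|\le1$ we have $h(a,sa)=(1+\min\{s,0\})a$. Hence, if $M=N$ and $M'=t\circ N$ with $t\in[-1,1]^m$, then $\Psi(\cdot\,;X)$ is linear, with gradient

$$g(t,N)=\sum_{i\in[m]}\big(1+\min\{t_i,0\}\big)N_i. \tag{2}$$

In particular, $\Psi$ vanishes identically at the inputs $X_\theta=(\theta,AZ,A'Z')$.

### 2.3 Algorithms

An *algorithm* for given $n,B,W$ is a possibly infinite tree of instructions. Its registers initially hold $w$ and $X$. Each of the following steps has unit cost:

1. apply a real-analytic function with open domain to at most two registers;
2. branch on whether a register is negative, zero or positive;
3. branch on a fair coin;
4. write a register to the output.

Each node may use its own function, including any real constant, and arguments must lie in its domain. A run ends by returning a vector or by abstaining.

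**Definition 1.** *An algorithm is "sound" if every returned vector equals $\nabla_w\Psi$ whenever $\Psi(\cdot\,;X)$ is linear. It is "always correct" if, for every $w$ and $X$, it returns an element of $\partial^{\mathsf C}\Psi(w;X)$ with probability one.*

Every finite run has positive probability, so always-correct algorithms are sound. Let $T(n,B,W)$ be the infimum of their worst-case expected costs. Let $S(n,B,W)$ be the size of the smallest program that computes $\Psi$ from constants, $+$, $\times$ and ReLU. Then

$$S(n,B,W)\le 2\,\mathrm{Mult}(n,B)+O(nBW). \tag{3}$$

We call $T/S$ the *overhead*.

## 3 Main results

### 3.1 Optimality of the forward mode

Our main theorem requires only soundness and an answer at some of the inputs $X_\theta$.

**Theorem 1.** *Suppose that an algorithm is sound and that, for every $\theta$ in a set of positive Lebesgue measure, some run on $(0,X_\theta)$ returns a vector within $T$ steps. Then*
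$$T\ge \underline R(n,BW)/320.$$
*In particular, $T(n,B,W)\ge\underline R(n,BW)/320$.*

Soundness concerns only linear functions. So the theorem applies to every generalized derivative that gives the usual answer on them, including the Bouligand, limiting and lexicographic ones. It also applies to computing the ordinary gradient wherever it exists.

To prove Theorem 1, we fix one run and let $P$ be the sum of the squares of its outputs and its vanishing tests. If $(M,M')=(0,0)$ were an isolated zero of $P$, we could follow Chen (2026): tilt $P$ by a linear form and differentiate the minimizer twice. But the zero need not be isolated. The answer $0$ is correct on large families of nonzero $(M,M')$, and the algorithm has no reason to exclude them.

We instead set $(M,M')=(N,t\circ N)$ and treat $t_1,\dots,t_m$ as indeterminates. The field they generate can be ordered so that the $t_i$ have any signs. All these orderings extend to any extension of odd degree. A zero of $P$ over such an extension must therefore make (2) vanish for every sign pattern at once, which forces $N=0$. In this sense the zero is isolated. We then write a tilted gradient equation with an odd number of solutions, counted with multiplicity. One solution has odd degree, and it replaces the minimizer.

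The next result shows that the bound is tight in the exponent.

**Theorem 2.** *We have $T(n,B,W)\le2\,\mathrm{Mult}(n,BW)+O(nBW)$, by the vector forward mode. Hence, for fixed $\beta,\delta\ge0$,*
$$T\big(n,\lceil n^\beta\rceil,\lceil n^\delta\rceil\big)=n^{\omega(\beta+\delta)+o(1)}.$$

For example, when $B=1$ and $W=n$, evaluation takes $O(n^2)$ operations and a subderivative takes $n^{\omega+o(1)}$. Minibatches make the dependence on $W$ much stronger. Evaluation can then use fast matrix multiplication itself, which leaves less to gain by batching the $W$ tangents.

**Corollary 3.**

*(a) If $\omega>2$, there is a sequence of networks (1) with $W\to\infty$ and $S\le W^{O(1)}$ whose overhead is at least $W^{\omega/3-o(1)}$.*

*(b) If $\omega(k)>k+1$ for all $k$, then for every $\varepsilon>0$ there is such a sequence whose overhead is at least $W^{1-\varepsilon}$.*

The value $k+1$ is the trivial lower bound on $\omega(k)$ given by the output size. To our knowledge, it is not known to be attained for any $k$. Some hypothesis is necessary for our networks: if $\omega=2$, Theorem 2 makes their overhead $n^{o(1)}$.

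The algorithm of Kakade and Lee (2018) costs $O(S)$ on these networks and is correct with probability one. If $\omega>2$, Corollary 3 shows that no algorithm using coin flips in place of random real numbers has both properties.

### 3.2 Consequences for AD

One might run AD and then check its answer. The check is subject to the same bound.

**Corollary 4.** *Consider a deterministic test that accepts $(w,X)$ only if AD is correct there, and that accepts every $(0,X_\theta)$. Its worst-case cost is at least $\underline R(n,BW)/320-O(\mathrm{Mult}(n,B)+nBW)$.*

This covers every implementation of the sufficient condition in Theorem 8 of Park et al. (2024). That condition holds at $(0,X_\theta)$ for the maxpool form of (1), because all tied arguments have the same gradient.

AD systems usually access a smooth block only through *forward passes* $v\mapsto(Mv,M'v)$ and *reverse passes* $(u,u')\mapsto M^\top u+M'^\top u'$. For such algorithms, no hypothesis on $\omega$ is needed.

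**Theorem 5.** *Suppose that a deterministic algorithm accesses $(M,M')$ only through these passes and returns the gradient whenever $\Psi$ is linear. Then on $M=M'=0$ it makes at least $W$ forward passes or at least $m$ reverse passes, whatever else it computes.*

Finally, an elementary observation shows that the nonsmooth part of (1) is minimal. It extends the one-dimensional examples in Footnote 1 of Kakade and Lee (2018).

**Lemma 6.** *If $f(w)=\ell(w,\mathrm{ReLU}(y(w)))$ with $\ell$ and $y$ analytic, then AD with proxy derivative $1/2$ at zero always returns an element of $\partial^{\mathsf C}f(w)$.*

So one ReLU layer, or one maxpool with windows of size two, has constant overhead. Two ReLU layers, or windows of size three, already give Theorem 1.

## 4 Conclusion

We showed that a single Clarke subderivative can cost as much as a full Jacobian, even for algorithms with arbitrary analytic primitives. If $\omega>2$, the failures of AD found by Park et al. (2024) cannot be repaired in general at constant overhead by any deterministic or zero-error coin-flipping method. Whether the overhead exponent equals one is settled here only under the hypothesis of Corollary 3(b).

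## References

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 1988.

D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17, 1980.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. Bolte, R. Boustany, E. Pauwels, and B. Pesquet-Popescu. On the complexity of nonsmooth automatic differentiation. In *ICLR*, 2023.

A. Borel. *Linear Algebraic Groups*. Springer, 1991.

P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

X. Chen. Deterministic verification and computation of real matrix products have the same arithmetic exponent. arXiv:2611.34814, 2026.

F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

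S. M. Kakade and J. D. Lee. Provably correct automatic sub-differentiation for qualified programs. In *NeurIPS*, 2018.

K. A. Khan and P. I. Barton. A vector forward mode of automatic differentiation for generalized derivative evaluation. *Optimization Methods and Software*, 30, 2015.

T. Y. Lam. *Introduction to Quadratic Forms over Fields*. AMS, 2005.

J. M. Landsberg and M. Michałek. On the geometry of border rank decompositions for matrix multiplication and other tensors with symmetry. *SIAM Journal on Applied Algebra and Geometry*, 1, 2017.

W. Lee, S. Park, and A. Aiken. On the correctness of automatic differentiation for neural networks with machine-representable parameters. In *ICML*, 2023.

G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23, 1983.

Yu. Nesterov. Lexicographic differentiation of nonsmooth functions. *Mathematical Programming*, 104, 2005.

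OpenAI. The matrix multiplication exponent is nine fourths. Preprint, November 2026.

S. Park, S. Chun, and W. Lee. What does automatic differentiation compute for neural networks? In *ICLR*, 2024.

A. Pfister. *Quadratic Forms with Applications to Algebraic Geometry and Topology*. Cambridge University Press, 1995.

J.-P. Serre. *Local Fields*. Springer, 1979.

## A Additional notations and known results

Put $d=mW=nBW$, and identify arrays in $\mathbb R^{n\times B\times W}$ with vectors of length $d$. We write $N^{\circ q}$ for the entrywise $q$-th power and $\|N\|^2$ for the sum of the squared entries. We use the following known results.

**(F1) Łojasiewicz inequality** (Bierstone and Milman, 1988, Theorem 6.4). Let $f_1,f_2\ge0$ be continuous subanalytic functions on a compact subanalytic set. If $f_1=0$ implies $f_2=0$, then $f_2^\nu\le\kappa f_1$ for some integer $\nu\ge1$ and some $\kappa>0$.

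**(F2) Quantifier elimination** (Bochnak et al., 1998, Chapter 5). Every first-order formula about ordered fields with real constants is equivalent to a Boolean combination of polynomial sign conditions. The same combination works in every real closed field containing $\mathbb R$.

**(F3) Odd extensions** (Lam, 2005, Chapter VIII). Every ordering of a field extends to each finite extension of odd degree.

**(F4) Laurent series** (Serre, 1979, Chapters II and IV). In characteristic zero, a finite extension of $F((\epsilon))$ has the form $K((\pi))$, with $K/F$ finite and $\epsilon=u\pi^e$ for some nonzero $u\in K$. Its degree is $e[K:F]$.

**(F5) Borel's fixed point theorem** (Borel, 1991, Theorem 10.4). Over an algebraically closed field, a connected solvable algebraic group acting on a nonempty projective variety has a fixed point.

**(F6) Rectangular exponents** (Bini, 1980; Lotti and Romani, 1983; Bürgisser et al., 1997, Chapter 15). The function $\omega(k)$ is convex, and
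$$\omega(k)\ge\max\{k+1,\ (k+2)\omega/3\},\qquad \underline R(n,\lceil n^k\rceil)\ge n^{\omega(k)}.$$

## B Technical lemmas for main proofs

**Lemma 7.** *Let $F$ have characteristic zero and let $q$ be odd. Let $f_1,\dots,f_d\in F(\epsilon)[N]$ have degree less than $q$ in the $d$ variables $N$. Then $N^{\circ q}=(f_1(N),\dots,f_d(N))$ has a solution in $K((\pi))^d$, for some $K/F$ of odd degree, with $\epsilon=\pi^e$ for some $e\ge1$.*

*Proof.* In a degree order, the leading monomials of the equations are the $q$-th powers of the variables. They are pairwise coprime, so the equations form a Gröbner basis. The quotient algebra therefore has odd dimension $q^d$ over $F((\epsilon))$.

This algebra is a product of local algebras, and the dimension of each is a multiple of the degree of its residue field. So some residue field has odd degree, and it contains a solution. By (F4), it is $K((\pi))$ with $\epsilon=u\pi^e$, where $e$ and $[K:F]$ are odd. The polynomial $x^e-u$ has an irreducible factor of odd degree. Adjoin a root of that factor to $K$ and rescale $\pi$. □

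The next lemma is the main step. For a point $\theta_1$, let $\mathcal O$ be the ring of germs of real-analytic functions of $\theta$ at $\theta_1$, and put
$$F=\mathrm{Frac}(\mathcal O)(t_1,\dots,t_m,c_1,\dots,c_d),$$
where $t$ and $c$ are indeterminates. An analytic function of $(\theta,M,M')$ near $(\theta_1,0,0)$ is a power series in $(M,M')$ with coefficients in $\mathcal O$. For any field $K\supseteq F$, it can thus be evaluated at $M,M'\in\pi K[[\pi]]^d$.

**Lemma 8.** *Let $\Theta$ be a closed box with nonempty interior, and let $\rho>0$. Let $\widetilde P(\theta,M,M')$ be analytic near $\Theta\times\{\|M\|,\|M'\|\le\rho\}$, and put $Q(\theta,t,N)=\widetilde P(\theta,N,t\circ N)$. Suppose that, for $\theta\in\Theta$, $t\in[-1,1]^m$ and $\|N\|\le\rho$,*
$$Q\ge0,\qquad Q(\theta,t,0)=0,\qquad Q(\theta,t,N)=0\ \Longrightarrow\ g(t,N)=0.$$
*Then there are an interior point $\theta_1$ of $\Theta$, a finite extension $K/F$, an integer $e\ge1$ and $N,\eta\in\pi K[[\pi]]^d$ such that*
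$$\nabla_NQ(\theta,t,N)=\pi^e(c+\eta). \tag{4}$$

*Proof.* **Step 1: a polynomial inequality.** By (F1), $\|g\|^{2\nu}\le\kappa Q$ on the given compact set. Let $Q^*$ be the Taylor polynomial of $Q$ in $N$ of degree $2\nu+1$. Taylor's theorem gives $\kappa'>0$ such that, for every $\theta\in\Theta$,
$$\kappa\,Q^*(\theta,t,N)\ \ge\ \|g(t,N)\|^{2\nu}-\kappa'\|N\|^{2\nu+2}\quad\text{for all }t\in[-1,1]^m,\ \|N\|\le\rho. \tag{5}$$

As a polynomial in $(t,N)$, $Q^*$ has finitely many coefficients $a(\theta)$, each analytic in $\theta$. It has no terms of degree less than two in $N$, because $N=0$ minimizes $Q$ with value zero.

**Step 2: orderings.** By (F2), statement (5) is a Boolean combination of sign conditions on finitely many polynomials in $a(\theta)$. Choose an interior point $\theta_1$ at which each of these analytic functions is nonzero, unless it vanishes identically.

Order $\mathcal O$ by the sign of the lexicographically lowest nonzero Taylor coefficient at $\theta_1$. Each of these functions then has the same sign in $\mathcal O$ as at $\theta_1$. Hence (5), with coefficients $a\in\mathcal O$, holds in every real closed ordered extension of $\mathcal O$. Being a universal statement, it holds in every ordered field extending $\mathcal O$.

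For $\sigma\subseteq[m]$, extend this ordering to an ordering $<_\sigma$ of $F$ in which every $t_i$ is infinitesimal, and $t_i<0$ exactly for $i\in\sigma$. In this ordering, $g$ becomes
$$g_\sigma(N)=\sum_{i\in[m]}N_i+\sum_{i\in\sigma}t_iN_i .$$

**Step 3: a solution of odd degree.** Put $q=4\nu+1$. Since $\nabla Q^*$ has degree at most $2\nu<q$, Lemma 7 gives a solution $N\in K((\pi))^d$ of
$$\nabla Q^*(N)=\epsilon c-\epsilon^{-1}N^{\circ q}, \tag{6}$$
with $[K:F]$ odd and $\epsilon=\pi^e$. By (F3), every $<_\sigma$ extends to $K$. Extend it to $K((\pi))$ by the sign of the leading coefficient. Then $\epsilon>0$.

Let $v$ be the $\pi$-adic valuation, scaled so that $v(\epsilon)=1$. The valuation of a vector is the minimum over its entries. Leading terms cannot cancel in a sum of squares, because $K$ is ordered.

We have $N\ne0$, since $\nabla Q^*(0)=0$. Put $\mu=v(N)$. If $\mu\le0$, the last term of (6) has valuation $q\mu-1$. This is smaller than both $v(\epsilon c)=1$ and $v(\nabla Q^*(N))\ge2\nu\mu$, which is impossible. Hence $\mu>0$.

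**Step 4: the solution is far from being a zero of $Q^*$.** Choose a row $i$ with $v(N_i)=\mu$. Since $g_{\{i\}}-g_\emptyset=t_iN_i$, some $\sigma$ has $v(g_\sigma(N))=\mu$. We use the ordering $<_\sigma$ from now on. The right side of (5) is positive and has valuation $2\nu\mu$. Therefore
$$Q^*(N)>0,\qquad 0<v(Q^*(N))\le2\nu\mu .$$

Let $\mathfrak d=\pi\,\mathrm d/\mathrm d\pi$. This operator multiplies the leading term of a series of positive valuation by a positive integer. Since $\mathfrak d(Q^*(N))=\langle\nabla Q^*(N),\mathfrak dN\rangle$ and $v(\mathfrak dN)=\mu$, we obtain
$$\langle\nabla Q^*(N),\mathfrak dN\rangle>0,\qquad v(\nabla Q^*(N))\le(2\nu-1)\mu. \tag{7}$$

**Step 5: the added term is negligible.** Suppose that $q\mu\le2$. Then (7) gives $v(\nabla Q^*(N))\le(4\nu-2)/q<1$. By (6), the vectors $\nabla Q^*(N)$ and $-\epsilon^{-1}N^{\circ q}$ have the same leading term. The vectors $\mathfrak dN$ and $e\mu N$ also have the same leading term.

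It follows that $\langle\nabla Q^*(N),\mathfrak dN\rangle$ has the same leading term as $-e\mu\,\epsilon^{-1}\langle N^{\circ q},N\rangle$. No cancellation occurs here, because $q+1$ is even. This quantity is negative, contradicting (7).

Thus $q\mu-1>1$, and (6) shows that $\nabla Q^*(N)-\epsilon c$ has valuation greater than one. In particular, $1=v(\nabla Q^*(N))\le(2\nu-1)\mu$. The series $\nabla Q-\nabla Q^*$ has only terms of degree at least $2\nu+1$ in $N$. Its value at $N$ has valuation at least $(2\nu+1)\mu>1$. This proves (4). □

**Lemma 9.** *Let $P$ be computed by linear combinations and at most $T$ analytic gates, each with at most two arguments. Then the second derivatives of all coordinates of $\nabla P$ are linear combinations of at most $20T$ common forms $Du\otimes Du'$. The functions $u,u'$ and the coefficients are analytic.*

*Proof.* For each gate, the reverse mode adds at most two gates for its partial derivatives and two multiplications. So $\nabla P$ is computed with at most $5T$ gates and linear combinations. A gate $\varphi(u_1,u_2)$ has second derivative
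$$\sum_j\partial_j\varphi\;D^2u_j+\sum_{j,l}\partial_j\partial_l\varphi\;Du_j\otimes Du_l,$$
which introduces at most four new forms. The claim follows by induction on the gates. □

**Lemma 10.** *Let $K$ have characteristic zero, and let $\Lambda$ be a linear map on $K^{n\times p}$ of rank at least $np/2$. If $(A,Z)\mapsto\Lambda(AZ)$ has border rank at most $r$, then $\underline R(n,p)\le16r$.*

*Proof.* We may assume that $K$ is algebraically closed. Consider the spaces $\mathcal E$ of linear forms on $K^{n\times p}$, of dimension $\operatorname{rank}\Lambda$, such that applying a basis of $\mathcal E$ to $AZ$ gives a map of border rank at most $r$. They form a nonempty closed subset of a Grassmannian. This subset is invariant under $GL_n\times GL_p$, because $U(AZ)V=(UA)(ZV)$.

By (F5), some such $\mathcal E$ is fixed by all pairs of a lower triangular $U$ and an upper triangular $V$. Invariance under diagonal pairs implies that $\mathcal E$ is spanned by matrix entries. Triangular invariance implies that, with the entry $(i,j)$, it contains all entries $(i',j')$ with $i'\le i$ and $j'\le j$.

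Put $n_0=\lceil n/4\rceil$ and $p_0=\lceil p/4\rceil$. If $\mathcal E$ missed the entry $(n_0,p_0)$, its dimension would be at most $(n_0-1)p+n(p_0-1)<np/2$. So it contains the whole $n_0\times p_0$ corner. Multiplying $n_0\times n$ by $n\times p_0$ matrices therefore has border rank at most $r$. Sixteen such products cover $AZ$. □

## C Proofs of results in Section 3.1

### C.1 Proof of Theorem 1

**Step 1: one run.** Fix $w=0$. The tree has finitely many paths of length at most $T$. So some path $\gamma$ that returns a vector is a run on $X_\theta$ for all $\theta$ in a set $\mathcal U$ of positive measure. Choose $\theta_0\in\mathcal U$ such that every neighborhood of $\theta_0$ meets $\mathcal U$ in positive measure.

Near $X_{\theta_0}$, all registers along $\gamma$ are analytic functions of $X$, and the tests with nonzero outcome keep their signs. Let $P(X)$ be the sum of the squares of the outputs and of the registers that test as zero on $\gamma$. It is computed with at most $T$ gates and linear combinations. If $X$ is near $X_{\theta_0}$ and $P(X)=0$, then $\gamma$ is a run on $X$ and returns $0$.

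By soundness, $P(X_\theta)=0$ for all $\theta\in\mathcal U$ near $\theta_0$. By analyticity, this holds for all $\theta$ near $\theta_0$. Put
$$\widetilde P(\theta,M,M')=P(\theta,AZ+M,A'Z'+M').$$
By soundness and (2), $\widetilde P$ satisfies the hypotheses of Lemma 8, for a small box around $\theta_0$ and a small $\rho$.

Take $K,e,N,\eta$ from that lemma, and set
$$\epsilon=\pi^e,\qquad Y=(AZ+N,\ A'Z'+t\circ N),\qquad \widehat X=(\theta,Y).$$
With $G=\nabla_CP+t\circ\nabla_{C'}P$, equation (4) reads
$$G(\widehat X)=\epsilon(c+\eta). \tag{8}$$

**Step 2: differentiating in $c$.** The partial derivatives in the coordinates of $\theta$ and $c$ are derivations of $F$ that annihilate $t$. They extend uniquely to $K$. Let them act coefficientwise on $K((\pi))$. They annihilate $\epsilon$ and preserve $\pi K[[\pi]]$. They are $\pi$-adically continuous, so the chain rule holds for power series evaluated at $\widehat X$.

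Let $J$ be the $d\times2d$ Jacobian of $G$ with respect to $(C,C')$, evaluated at $\widehat X$. Differentiating (8) in $c$ gives
$$J\,\partial_cY=\epsilon\,(I+\partial_c\eta).$$
The matrix $I+\partial_c\eta$ is invertible over $K[[\pi]]$, so $J$ has rank $d$.

By the Smith normal form, there is $R\in GL_d(K((\pi)))$ such that $\Lambda=RJ$ has entries in $K[[\pi]]$ and has rank $d$ modulo $\pi$. Moreover,
$$\epsilon R=\Lambda\,\partial_cY\,(I+\partial_c\eta)^{-1}$$
has entries in $K[[\pi]]$.

Write the reduction of $\Lambda$ as $(\Lambda_0,\Lambda_0')$, according to the blocks $C$ and $C'$. One block has rank at least $d/2$. Assume that it is $\Lambda_0$. In the other case, use $A',Z'$ in place of $A,Z$ below.

**Step 3: differentiating in $\theta$.** Let $a$ be an entry of $A$ and $z$ an entry of $Z$. Apply $\partial_a\partial_z$ to (8) and multiply by $R$. Since $\partial_a\partial_z\theta=0$, we obtain
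$$-R\;D^2G(\widehat X)\big[\partial_a\widehat X,\partial_z\widehat X\big]=\Lambda\,\partial_a\partial_zY-\epsilon R\,\partial_a\partial_z\eta. \tag{9}$$

Regard both sides as tensors indexed by $a$, $z$ and the output coordinate. The coordinates of $G$ are linear combinations of those of $\nabla P$. So by Lemma 9, the left side has rank at most $20T$ over $K((\pi))$.

The right side has entries in $K[[\pi]]$. Since $N$ and $\eta$ vanish modulo $\pi$, its reduction is $\Lambda_0\,\partial_a\partial_z(AZ)$. This is the tensor of matrix multiplication followed by $\Lambda_0$.

The Zariski closure of the tensors of rank at most $20T$ is defined by polynomials with rational coefficients. These vanish on (9), and hence on its reduction. So the reduction has border rank at most $20T$. Lemma 10 with $p=BW$ gives $\underline R(n,BW)\le320T$.

Finally, an always-correct algorithm with expected cost at most $T$ is sound and has a returning run of length at most $T$ on every input. This gives the last assertion. □

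### C.2 Proof of Theorem 2

Compute $M$ and $M'$ with two matrix products, and then $y(w)=Mw$ and $y'(w)=M'w$. In each maximum in (1), select an argument whose pair (value, gradient) is lexicographically largest. Return the signed sum of the selected gradients. Apart from the matrix products, this takes $O(mW)$ steps.

For small $s>0$, consider the point $w+(s,s^2,\dots,s^W)$. There each selected linear function strictly exceeds every competitor that is not identical to it. So $\Psi$ is linear near this point, with the returned vector as its gradient. Letting $s\to0$ shows that this vector lies in $\partial^{\mathsf C}\Psi(w;X)$. The formula for the exponent follows from Theorem 1 and (F6). □

### C.3 Proof of Corollary 3

Put $f(k)=\omega(k)-k-1\ge0$. Suppose that $\delta=f(\beta)>0$, and take $B=\lceil n^\beta\rceil$ and $W=\lceil n^\delta\rceil$. Then $nBW=O(n^{\omega(\beta)})$, so (3) gives $S\le n^{\omega(\beta)+o(1)}\le W^{O(1)}$. By Theorem 2, the overhead is at least
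$$n^{\omega(\beta+\delta)-\omega(\beta)-o(1)}.$$

For (a), take $\beta=1$, so that $\delta=\omega-2>0$. By (F6), $\omega(1+\delta)-\omega\ge\delta\omega/3$.

For (b), choose an integer $\beta\ge1$ with $f(\beta-1)-f(\beta)\le\varepsilon/2$. One exists because $f\ge0$. By hypothesis, $\delta=f(\beta)>0$. Convexity gives $f(\beta+\delta)\ge f(\beta)-\varepsilon\delta/2$. Hence $\omega(\beta+\delta)-\omega(\beta)\ge(1-\varepsilon/2)\delta$, and the overhead exceeds $W^{1-\varepsilon}$ for large $n$. □

## D Proofs of results in Section 3.2

### D.1 Proof of Corollary 4

Run reverse-mode AD, at cost $O(\mathrm{Mult}(n,B)+nBW)$, and then run the test. Return the output of AD if the test accepts, and abstain otherwise. This algorithm is sound and returns a vector on every $(0,X_\theta)$, so Theorem 1 applies. □

### D.2 Proof of Theorem 5

Suppose that the run on $M=M'=0$ makes fewer than $W$ forward passes and fewer than $m$ reverse passes. It returns $0$. Choose $v\ne0$ orthogonal to all forward queries.

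For each reverse query $(u,u')$, impose the equation $\langle u+t\circ u',x\rangle=0$ on $x\in\mathbb R(t)^m$. There are fewer than $m$ equations, so there is a nonzero polynomial solution $x(t)$.

For $t\in[-1,1]^m$, put $M=x(t)v^\top$ and $M'=t\circ M$. Every query still has answer zero, so the algorithm returns $0$. By (2),
$$\sum_i(1+\min\{t_i,0\})\,x_i(t)=0.$$
On each orthant this is a polynomial identity. Subtract the identity for the positive orthant from the one where only $t_i$ is negative. This gives $t_ix_i(t)=0$ for every $i$, contradicting $x\ne0$. □

### D.3 Proof of Lemma 6

Let $I$ be the set of neurons $i$ with $y_i(w)=0$ and $\nabla y_i(w)\ne0$. Choose $v$ such that $\langle\nabla y_i(w),v\rangle\ne0$ for all $i\in I$. The function $f$ is differentiable on the dense set of points where each $y_i$ is nonzero or vanishes identically. Approach $w$ through such points of the form $w\pm sv+o(s)$, with $s\to0^+$.

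The gradients converge to the two outputs of AD that use slope $1$ at $i\in I$ when $\pm\langle\nabla y_i(w),v\rangle>0$, and slope $0$ otherwise. Neurons with $\nabla y_i(w)=0$ contribute nothing in the limit. With one ReLU layer, the output of AD is affine in the slopes. So the average of the two limits is the output for slope $1/2$. □

## E Discussion on Theorem 1

**Comparison with prior work.** The closest argument is that of Chen (2026). It sums the squared tests on one path, tilts the sum, and extracts a border rank bound from mixed second derivatives. Section C.1 and Lemma 9 follow this outline. That argument concerns rational operations and needs the accepted value to be locally unique. Lemma 8 replaces uniqueness by the weaker implication that subderivatives provide, and it allows analytic operations.

Obtaining solutions of odd degree from an odd Bézout number is classical (Pfister, 1995). The use of Borel-fixed subspaces for border rank is familiar from Landsberg and Michałek (2017). The link between nonsmooth AD and matrix multiplication appears in Bolte et al. (2023), for directional derivatives.

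**Scope.** The theorem concerns exact computation on arbitrary real inputs, as do the positive results in Table 1. It gives no lower bound for inputs of bounded precision or for algorithms that may err with small probability. The dense layer in (1) is frozen, and $X$ is not differentiated. We make no claim about particular architectures in which every weight is trainable.
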